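# A short proof of the convergence rates in Fourier-oscillating deconvolution

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider deconvolution when the Fourier transform of the error density decays polynomially and has periodic zeros. Meister (2007) bridges the zeros by local polynomial fits. He obtains the rate of the mean integrated squared error over Sobolev densities whose Fourier transforms have bounded derivatives near the zeros. We give a short proof of that theorem for the same estimator and the same parameters. It rests on one deterministic inequality and needs no analysis of Legendre polynomials. Under Meister's condition on the derivative of the error transform, we also prove the matching lower bound for a wider range of smoothness degrees, closing a gap in the original argument. For compactly supported functions, a different estimator removes the logarithmic loss in his rate.

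**Keywords:** density deconvolution; equivalence of norms; minimax rates; oscillating characteristic functions; oversampling.

**MSC:** 62G07; 62G20.

## 1. Introduction

In a deconvolution problem, a function $f$ is to be recovered from noisy information on $f*g$, where the density $g$ is known. Write $f^{ft}(t)=\int e^{itx}f(x)\,dx$. If the data provide an estimator $\hat\psi$ of $f^{ft}g^{ft}$, then

$$\tilde\psi(t)=\hat\psi(t)/g^{ft}(t) \tag{1}$$

estimates $f^{ft}(t)$, but it breaks down near the zeros of $g^{ft}$. Following Meister (2007), we say that $g$ is Fourier-oscillating if $g^{ft}$ has no zero in $[-T,T]$ and

$$C_1|\sin(\pi t/\lambda)|^{\mu}|t|^{-\nu}\le |g^{ft}(t)|\le C_2|\sin(\pi t/\lambda)|^{\mu}|t|^{-\nu},\qquad |t|\ge T, \tag{2}$$

where $C_1,C_2,\lambda,T>0$ and $\nu\ge\mu\ge1$. Uniform densities and their convolution powers are the basic examples.

Hall & Meister (2007) treat such errors by a ridge method. Meister (2007) adds a condition which follows from moment bounds on $f$, and replaces (1) near each zero by a polynomial fitted on an adjacent interval. His main theorem gives the rate of this estimator, and a second theorem states that the rate is optimal. Delaigle & Meister (2011) show that the zeros need not affect the rate if $f$ has a finite left endpoint. Belomestny & Goldenshluger (2021) and Goldenshluger & Kim (2021) use Laplace transforms. They require an analytic factorization of $g^{ft}$ and work with other classes of densities. We know of no proof of Meister's two theorems other than the original one.

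The original proof of the main theorem expands each fit in Legendre polynomials and bounds their growth outside the interval of orthogonality. It then estimates the variance and the bias of the continued fit separately at every point. We avoid these steps by using only that the fit is an orthogonal projection onto a finite-dimensional space. For every sample, the $L_2$-error near a zero is then at most a constant times the $L_2$-error of (1) beside that zero, plus a Taylor remainder (Section 2). So the variance of (1) is the only stochastic quantity to be computed. The device is the scaling argument of approximation theory, familiar from Lebesgue's lemma and from Bramble & Hilbert (1970).

Section 3 states the main theorem and the lower bound. Meister also uses his Legendre estimates, with growing degree, in compactly supported models. Section 4 shows that a sampling formula can take their place there and gives a better rate. All proofs are in Section 5. References to Meister (2007) are to the preprint version.

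## 2. Methodology

We write $\|\cdot\|_A$ for the $L_2(A)$-norm and $\|\cdot\|$ for the $L_2(\mathbb R)$-norm. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants which depend only on $g$ and on the fixed parameters.

Put $t_j=j\lambda$ and divide the line into the cells $I_j=[t_j-\lambda/2,t_j+\lambda/2]$, $j\in\mathbb Z$. The zeros of $g^{ft}$ are the $t_j$ with $|j|\ge T/\lambda$. For an integer $m\ge0$ and constants $C_3>0$ and $\tau\in(0,\lambda/2)$, Meister's condition on $f$ reads

$$\big|[f^{ft}]^{(k)}(t)\big|\le C_3\qquad\text{for } 0\le k\le m+1,\quad |t-t_j|<\tau,\quad |j|\ge T/\lambda. \tag{3}$$

Given a zero $t_j$ and a width $a_j\in(0,\tau/4)$, let

$$A_j=[t_j-a_j,t_j+a_j],\qquad B_j=\begin{cases}[t_j-4a_j,\,t_j-a_j],& j>0,\\ [t_j+a_j,\,t_j+4a_j],& j<0.\end{cases}$$

For $u\in L_2(B_j)$, let $P_ju$ be the orthogonal projection of $u$ onto the complex polynomials of degree at most $m$. We regard $P_ju$ as a polynomial on the whole line. Meister's continued fit is exactly $P_j\tilde\psi$: his formula (7), with the choices $m_n=m$ and $b_{j,n}=3a_{j,n}$ of his Theorem 1, writes this projection in the Legendre basis.

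**Lemma 1** *Let $f$ satisfy (3), and let $|j|\ge T/\lambda$ and $0<a_j<\tau/4$. Then, for every $u\in L_2(B_j)$,*

$$\|P_ju-f^{ft}\|_{A_j}^2\;\lesssim\;\|u-f^{ft}\|_{B_j}^2+a_j^{2m+3},$$

*with a constant depending only on $m$ and $C_3$.*

## 3. Density deconvolution

We observe $Y_l=X_l+\varepsilon_l$, $l=1,\dots,n$. All $X_l$ and $\varepsilon_l$ are independent, with densities $f$ and $g$, respectively. In (1) we take $\hat\psi(t)=n^{-1}\sum_l e^{itY_l}$.

For a bandwidth $h>0$, let $\mathcal J$ be the set of those $j$ for which $I_j$ meets $[-1/h,1/h]$. On these cells, define $\hat\psi_f=P_j\tilde\psi$ on the interval $A_j$ around each zero $t_j$, and $\hat\psi_f=\tilde\psi$ elsewhere. With a kernel $K$ whose transform is supported on $[-1,1]$, Meister's estimator is

$$\hat f(x)=\frac1{2\pi}\int_{-1/h}^{1/h}e^{-itx}K^{ft}(ht)\,\hat\psi_f(t)\,dt. \tag{4}$$

For $\beta,C_5>0$, let $\mathcal F$ be the class of all densities which satisfy (3) and

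$$\int|f^{ft}(t)|^2\big(1+|t|^{2\beta}\big)\,dt\le C_5. \tag{5}$$

Put

$$D=(2\beta+1)(\mu+m+1)+(2m+3)\nu=m(2\beta+2\nu+1)+2\beta\mu+\mu+3\nu+2\beta+1.$$

**Theorem 1** (Meister 2007, Theorem 1) *Let $g$ be Fourier-oscillating as in (2). Let $K^{ft}$ be supported on $[-1,1]$, with $|K^{ft}|\le1$ and $|K^{ft}(t)-1|=O(|t|^\beta)$ as $t\to0$. For arbitrary constants $c_1,c_2>0$, choose*

$$a_j=c_1\big(|j|^{\nu}n^{-1/2}\big)^{1/(\mu+m+1)},\qquad h=c_2\,n^{-(2m+3)/(2D)}.$$

*Then estimator (4) is well defined for large $n$, and*

$$\sup_{f\in\mathcal F}E\|\hat f-f\|^2=O\big(n^{-(2m+3)\beta/D}\big).$$

The original statement also assumes that $g$ is bounded and that $|K^{ft}(t)-1|=o(|t|^\beta)$. Neither is needed. The next theorem shows that the rate cannot be improved.

**Theorem 2** *Let $g$ be Fourier-oscillating as in (2). Suppose that, for large $|t|$, $g^{ft}$ is differentiable and*

$$\big|[g^{ft}]'(t)\big|\lesssim|\sin(\pi t/\lambda)|^{\mu-1}|t|^{-\nu}. \tag{6}$$

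*If $\beta>1/(4m+4)$, then*

$$\inf_{\hat f}\,\sup_{f\in\mathcal F}E\|\hat f-f\|^2\gtrsim n^{-(2m+3)\beta/D},$$

*where the infimum is taken over all estimators based on $Y_1,\dots,Y_n$.*

This contains Theorem 2 of Meister (2007), which assumes $\beta>1/(m+1)$, bounded $g$ and sufficiently large $C_3,C_5,\tau$. We keep his plan, which builds on Fan (1991, 1993). A wide Cauchy density is perturbed at the frequencies $t_j$, and $\chi^2$-distances are bounded by Parseval's identity.

One step has to be added. In the notation (10) below, Meister's perturbation is a multiple of $\delta^{m+1}\sum_{j=N}^{2N}\theta_j\cos(t_jx)$ relative to the base density, with $\theta_j\in\{0,1\}$. At $x=2\pi/(3N\lambda)$, every cosine is at most $-1/2$. Hence the choice $\theta_j\equiv1$ produces negative values when $N\delta^{m+1}\to\infty$, that is, when $\beta<(m+2)/(2m+2)$. For $m\ge1$, this affects part of the stated range. We repair the argument by using signs and discarding the few sign vectors with a large cosine sum.

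## 4. Compactly supported functions $f$

Now let $\mathcal F'$ be a class of square-integrable functions supported on $[-\pi,\pi]$ which satisfy, for some $\beta,C_6>0$,

$$\sum_{k\in\mathbb Z}\big(1+|k|^{2\beta}\big)|f^{ft}(k)|^2\le C_6. \tag{7}$$

About the experiment we assume only that

$$\sup_{f\in\mathcal F'}\,\sup_{t\in\mathbb R}E\big|\hat\psi(t)-f^{ft}(t)g^{ft}(t)\big|^2\lesssim n^{-1}. \tag{8}$$

This is Meister's framework for signal deblurring and Berkson regression. His Theorem 3 gives the rate $n^{-2\beta/(2\beta+2\nu+1)}$ up to a power of $\ln n/\ln\ln n$, and he leaves open whether that factor can be removed. For density estimation, rates without such a factor were later obtained, under other assumptions, by Delaigle & Meister (2011) and Belomestny & Goldenshluger (2021).

Since $f$ has compact support, its transform can be recovered from a grid which avoids the zeros. We use the classical oversampling formula (see e.g. Daubechies 1992, Section 2.1). Put $\Delta=\lambda/(\lfloor\lambda\rfloor+1)<1$ and $s_l=(l+1/2)\Delta$. Fix a smooth function $\omega$ which equals $1$ on $[-\pi,\pi]$ and is supported in $(-\pi/\Delta,\pi/\Delta)$. Define

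$$\hat f_k=\frac{\Delta}{2\pi}\sum_{l\in\mathbb Z}\omega^{ft}(k-s_l)\,\tilde\psi(s_l),\qquad \hat f(x)=\frac1{2\pi}\sum_{|k|\le J_n}\hat f_k\,e^{-ikx}\,\mathbf 1_{[-\pi,\pi]}(x). \tag{9}$$

**Theorem 3** *Let $g$ be Fourier-oscillating as in (2), and assume (7) and (8). With $J_n\asymp n^{1/(2\beta+2\nu+1)}$, estimator (9) satisfies*

$$\sup_{f\in\mathcal F'}E\|\hat f-f\|^2=O\big(n^{-2\beta/(2\beta+2\nu+1)}\big).$$

Unlike Theorem 1, this result concerns an estimator different from Meister's.

## 5. Proofs

The proofs of Theorems 1 and 2 use the same two scales,

$$N=\big\lceil n^{(2m+3)/(2D)}\big\rceil,\qquad \delta=n^{-(2\beta+1)/(2D)}. \tag{10}$$

By the definition of $D$,

$$\delta^{\mu+m+1}\asymp N^{\nu}n^{-1/2},\qquad N\delta^{2m+3}\asymp N^{-2\beta}\asymp n^{-(2m+3)\beta/D}. \tag{11}$$

**Proof of Lemma 1:** On the finite-dimensional space of polynomials of degree at most $m$, the norms $\|\cdot\|_{[-1,1]}$ and $\|\cdot\|_{[1,4]}$ are equivalent. One affine map takes these two intervals onto $A_j$ and $B_j$. Hence $\|q\|_{A_j}\le M\|q\|_{B_j}$ for all such polynomials $q$, where $M$ depends only on $m$.

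Let $p$ be the Taylor polynomial of $f^{ft}$ of order $m$ at $t_j$. Since $P_j$ fixes $p$ and is a contraction on $L_2(B_j)$,

$$\|P_ju-p\|_{A_j}\le M\|P_j(u-p)\|_{B_j}\le M\|u-p\|_{B_j}.$$

By (3), $\|f^{ft}-p\|_{A_j\cup B_j}\le C_3(4a_j)^{m+1}(5a_j)^{1/2}$. Replacing $p$ by $f^{ft}$ on both sides, by the triangle inequality, and squaring gives the lemma. ∎

**Proof of Theorem 1:** Every $j\in\mathcal J$ has $|j|\lesssim N$. By (11), the widths in use therefore satisfy $a_j\lesssim\delta$, so they are below $\tau/4$ for large $n$. We claim that

$$E\|\hat\psi_f-f^{ft}\|_{I_j}^2\lesssim\delta^{2m+3}\qquad\text{for all } j\in\mathcal J. \tag{12}$$

As $\hat\psi(t)$ is unbiased with variance at most $1/n$, we have $E|\tilde\psi(t)-f^{ft}(t)|^2\le n^{-1}|g^{ft}(t)|^{-2}$.

On $[-T,T]$ and on the finitely many cells without a zero, $|g^{ft}|$ is bounded below by continuity. For those cells, (12) holds because $n^{-1}\lesssim\delta^{2\mu+2m+2}\le\delta^{2m+3}$.

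On any other cell, (2) gives $|g^{ft}(t)|\gtrsim|j|^{-\nu}|t-t_j|^{\mu}$. Apart from an endpoint, $B_j$ lies in $I_j\setminus A_j$. So Lemma 1 with $u=\tilde\psi$ yields

$$E\|\hat\psi_f-f^{ft}\|_{I_j}^2\;\lesssim\; E\|\tilde\psi-f^{ft}\|_{I_j\setminus A_j}^2+a_j^{2m+3}\;\lesssim\;\frac{|j|^{2\nu}}{n}\int_{a_j}^\infty s^{-2\mu}\,ds+a_j^{2m+3}.$$

Since $|j|^{2\nu}/n\asymp a_j^{2\mu+2m+2}$, both terms are of order $a_j^{2m+3}$. This proves (12).

The conditions on $K$ imply $|K^{ft}(t)-1|\lesssim|t|^\beta$ for all $t$. By Parseval's identity, (12) and (5),

$$E\|\hat f-f\|^2\;\lesssim\;\sum_{j\in\mathcal J}E\|\hat\psi_f-f^{ft}\|_{I_j}^2+\int|ht|^{2\beta}|f^{ft}(t)|^2\,dt\;\lesssim\; N\delta^{2m+3}+N^{-2\beta}.$$

Now apply (11). ∎

**Proof of Theorem 2:** The minimax risk does not increase with $n$, so we may take $n$ large.

*The densities.* Let $w_\delta(x)=\delta/[\pi(1+\delta^2x^2)]$. Fix a real Schwartz function $v\ne0$ with $v^{ft}$ supported on $[-1,1]$. For $\theta=(\theta_{N+1},\dots,\theta_{2N})\in\{-1,1\}^N$ and $c>0$, put

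$$S_\theta(x)=\sum_{j=N+1}^{2N}\theta_j\cos(t_jx),\qquad f_\theta(x)=w_\delta(x)+c\,\delta^{m+2}v(\delta x)S_\theta(x).$$

Then

$$f_\theta^{ft}(t)=e^{-|t|/\delta}+\frac c2\,\delta^{m+1}\sum_{N<|j|\le2N}\theta_{|j|}\,v^{ft}\big((t-t_j)/\delta\big), \tag{13}$$

and the $j$th summand is supported in the interior of $I_j$. In particular, $\int f_\theta=1$.

The first term of (13) contributes $o(1)$ to the left side of (5). The same holds for (3), which involves only $|t|>\lambda/2$. The second term contributes $O(c)$ to (3) and $O(c^2N^{2\beta+1}\delta^{2m+3})=O(c^2)$ to (5). We fix $c$ so small that both conditions hold for all $\theta$ and all large $n$.

For positivity we use an estimate of Salem & Zygmund (1954) type. Let

$$\Theta=\Big\{\theta:\ \sup_x|S_\theta(x)|\le(6N\ln N)^{1/2}+2\pi\Big\}.$$

For uniformly random signs and real $|b_j|\le1$, Hoeffding's (1963) inequality states that $P(|\sum_j\theta_jb_j|>z)\le2e^{-z^2/(2N)}$ for $z>0$. Apply it with $z=(6N\ln N)^{1/2}$ at $N^2$ equidistant points of the period $[0,2\pi/\lambda)$. Since $|S_\theta'|\le2\lambda N^2$, every value of $S_\theta$ is within $2\pi$ of a value at one of these points. Hence $P(\theta\notin\Theta)\le2/N\le1/4$.

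Moreover, $N\delta^{2m+2}\asymp n^{[1-4\beta(m+1)]/(2D)}$ is a negative power of $n$. So $\delta^{m+1}\sup_x|S_\theta(x)|\to0$ uniformly on $\Theta$. As $\delta|v(\delta x)|\lesssim w_\delta(x)$, we obtain $f_\theta\ge w_\delta/2$, and thus $f_\theta\in\mathcal F$, for all $\theta\in\Theta$.

*Neighbouring densities.* Let $\theta,\theta'\in\Theta$ differ only in coordinate $j$, and put $u=(f_\theta-f_{\theta'})*g$. By (13), $u^{ft}$ vanishes outside the two intervals $|t\pm t_j|\le\delta$. On these intervals, (2) and (6) give $|g^{ft}|+\delta|[g^{ft}]'|\lesssim\delta^\mu N^{-\nu}$. Thus $u^{ft}$ is Lipschitz and, by (11),

$$|u^{ft}|+\delta\big|[u^{ft}]'\big|\lesssim\delta^{\mu+m+1}N^{-\nu}\asymp n^{-1/2}.$$

For $|y|\le1/\delta$ we have $w_\delta(x-y)\ge w_\delta(x)/3$, so $f_\theta*g\gtrsim w_\delta$. Parseval's identity now gives

$$\chi^2:=\int\frac{u^2}{f_\theta*g}\;\lesssim\;\frac1\delta\int(1+\delta^2x^2)u(x)^2\,dx=\frac1{2\pi\delta}\int\Big(|u^{ft}|^2+\delta^2\big|[u^{ft}]'\big|^2\Big)\;\lesssim\;\frac1n.$$

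Hence the likelihood ratio $L$ of the sample under $\theta'$ against $\theta$ satisfies $E_\theta L^2=(1+\chi^2)^n\lesssim1$.

*Summation.* Let $\hat f$ be an estimator with finite maximal risk, and put $d_j(\theta)=\|\hat f^{ft}-f_\theta^{ft}\|_{I_j}$. For $\theta,\theta'$ as above,

$$\delta^{m+3/2}\asymp\|f_\theta^{ft}-f_{\theta'}^{ft}\|_{I_j}\le E_{\theta'}d_j(\theta')+E_{\theta'}d_j(\theta)=E_{\theta'}d_j(\theta')+E_\theta\big[L\,d_j(\theta)\big].$$

The Cauchy–Schwarz inequality, used as in Brown & Low (1996), yields

$$E_\theta d_j(\theta)^2+E_{\theta'}d_j(\theta')^2\gtrsim\delta^{2m+3}.$$

We finish with the pairing argument of Assouad (1983). For each $j$, flipping coordinate $j$ divides $\{-1,1\}^N$ into $2^{N-1}$ pairs. At most $2^{N-2}$ points lie outside $\Theta$, so at least $2^{N-2}$ pairs lie inside $\Theta$. Therefore

$$2\pi\sup_{f\in\mathcal F}E\|\hat f-f\|^2\;\ge\;2^{-N}\sum_{j=N+1}^{2N}\sum_{\theta\in\Theta}E_\theta d_j(\theta)^2\;\gtrsim\; N\delta^{2m+3},$$

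and (11) completes the proof. ∎

**Proof of Theorem 3:** The functions $e^{is_lx}$, $l\in\mathbb Z$, form an orthogonal basis of $L_2([-\pi/\Delta,\pi/\Delta])$. Expanding $\omega(x)e^{ikx}$ in this basis and integrating against $f$ gives

$$f^{ft}(k)=\frac{\Delta}{2\pi}\sum_l\omega^{ft}(k-s_l)f^{ft}(s_l).$$

Since $\lambda\mathbb Z\subseteq\Delta\mathbb Z$, each $s_l$ has distance at least $\Delta/2$ from $\lambda\mathbb Z$. So (2) implies

$$|g^{ft}(s_l)|^{-1}\lesssim(1+|s_l|)^\nu\le(1+|k|)^\nu(1+|k-s_l|)^\nu.$$

By (8), Minkowski's inequality and the rapid decay of $\omega^{ft}$, the series in (9) converges in mean square, and

$$\big(E|\hat f_k-f^{ft}(k)|^2\big)^{1/2}\lesssim\frac{(1+|k|)^\nu}{\sqrt n}\sum_l|\omega^{ft}(k-s_l)|\,(1+|k-s_l|)^\nu\lesssim\frac{(1+|k|)^\nu}{\sqrt n}.$$

Parseval's identity and (7) give $E\|\hat f-f\|^2\lesssim J_n^{2\nu+1}/n+J_n^{-2\beta}$, which is the stated rate. ∎
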